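# A Quasi-Polynomial Approximation Scheme for History-Dependent Capacitated Lot-Sizing with Setups and Bounded Production Cost Ratios

Claude

*Autonomous unpublished manuscript*

Exact algorithms for stochastic capacitated lot-sizing with backlogging process the whole scenario tree, whose size is typically exponential in the number $T$ of periods. We show that a near-optimal policy can be run after sampling a very small part of the tree. Demands, capacities and all costs may depend on the entire history, and the tree is accessed only through a conditional simulator. We assume that demands and capacities are integers, that setup costs lie in $[1,\kappa]$, that the cost per unit of a full batch varies by a factor of at most $\kappa$, and that all other data are at most $C$. Our policy respects the capacities exactly, has expected cost at most $(1+\epsilon)\mathrm{OPT}+\delta$, and runs in time $\exp((\kappa/\epsilon)^{\mathcal O(1)}\log^8(TC/\delta))$. Constant capacity and constant production costs give $\kappa=1$. For that case, the best published guarantee we know under correlated demand is a factor of 4. The proof cuts the horizon into independent subproblems, each of which needs only polylogarithmically many decisions.

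Key words: lot-sizing; stochastic integer programming; approximation schemes; simulation

MSC subject classification: Primary: 90C15, 90C39; Secondary: 90B05, 90B30, 68W25

---

**1. Introduction** Lot-sizing asks when and how much to produce over $T$ periods, given that each production run incurs a setup cost and that both stock and unmet demand are charged for. With known data, the single-item problem is well understood. It is polynomially solvable without capacities (Wagner and Whitin [22]) and with a constant capacity (Florian and Klein [5]). With varying capacities it is $\mathcal{NP}$-hard (Bitran and Yanasse [1]), but it has a fully polynomial approximation scheme (van Hoesel and Wagelmans [21]).

Uncertain data with arbitrary dependence on the past can be represented by a scenario tree with $n$ nodes. Guan and Miller [8] solved the uncapacitated problem in time polynomial in $n$. Guan [7] treated stochastic capacitated lot-sizing (SCLS) with backlogging. His algorithms take $\mathcal O(n^2T\log n)$ time for a constant capacity, and $\mathcal O(n^4)$ time for varying capacities when every non-leaf node has at least two children. That branching condition forces $n\ge 2^T-1$. It therefore remains to ask whether good decisions can be made without reading the tree.

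General sampling methods do not answer this question, since their bounds are exponential in the number of stages (Kearns et al. [12], Shapiro [18], Swamy and Shmoys [20]). Approximation schemes such as that of Halman et al. [9] rely on independent demands. Even then, capacities destroy the $(s,S)$ structure found by Scarf [17], and only partial descriptions of optimal policies are available (Gallego and Scheller-Wolf [6]).

For correlated demands, cost-balancing policies give constant factors. Without setups the factor is 2 (Levi et al. [13], and Levi et al. [14] with capacities). With setups and no capacities it is 3 ([13], Levi and Shi [15]). With setups and a constant capacity it is 4 (Shi et al. [19]). Arbitrarily small errors have been obtained from a simulator for other problems: optimal stopping (Chen and Goldberg [4]), a bounded number of stops (Chen [3]), and packing programs with additive error $\epsilon T$ (Cetin et al. [2]). Lot-sizing has an unbounded number of nonconvex decisions, and with capacities each of them can affect the whole remaining horizon.

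We give an approximation scheme for SCLS with backlogging whose running time is quasi-polynomial in $T$ and in the magnitude of the data. The main restriction is that the setup cost, and the cost per unit of a full batch, each vary within a bounded ratio. Random capacities, breakdowns and speculative costs are allowed, and nothing is assumed about how the data depend on the past. We know of no earlier approximation scheme that handles capacities, setups and arbitrary dependence together. The balancing policies remain much faster; the gain here is in accuracy.

Section 2 states the model. Section 3 constructs three auxiliary policies, using the marginal holding costs and cost balancing of [13] and the forced backlogging costs of [14]. Section 4 contains the main new argument. It builds a corridor around these policies and cuts the horizon at times when the corridor has moved completely past its earlier position. The cuts are selected by the shifting technique of Hochbaum and Maass [11]. Polylogarithmically many decisions then suffice between consecutive cuts. Section 5 finds these decisions by simulation, and Section 6 lists open questions.

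**2. Notation and a Mathematical Formulation** The data evolve on a finite scenario tree with $T$ stages. We index them by period and regard them as random variables. Write $\mathbb E_t$ for expectation given the history through period $t$. A sequence is *adapted* if its $t$-th term is determined by that history. The model of [7] is

$$
\begin{aligned}
\min\quad &\mathbb E\sum_{t=1}^T(\alpha_tx_t+\beta_ty_t+h_tI_t^++b_tI_t^-)\\
\text{s.t.}\quad &I_t^+-I_t^-=I_{t-1}^+-I_{t-1}^-+x_t-d_t,\\
&0\le x_t\le\mu_ty_t,\qquad I_t^+,I_t^-\ge0,\qquad y_t\in\{0,1\},
\end{aligned}\tag{1}
$$

with zero initial inventory and all variables adapted. Here $d_t$ is the demand and $\mu_t$ the capacity, while $\alpha_t,\beta_t,h_t,b_t$ are the unit production, setup, holding and backlogging costs. We make three assumptions, with $C\ge1$, $\kappa\ge1$ and $\gamma>0$ known.

(A1) The values $d_t,\mu_t$ are integers in $[0,C]$, and $\alpha_t,h_t,b_t\in[0,C]$.

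(A2) Whenever $\mu_t>0$, we have $1\le\beta_t\le\kappa$ and $\gamma\le\gamma_t\le\kappa\gamma$, where $\gamma_t=\alpha_t+\beta_t/\mu_t$.

(A3) Given a node, a simulator returns an independent scenario drawn from the conditional distribution at that node. A simulator call and an arithmetic operation each count as one step.

Put $\gamma_t=\gamma$ when $\mu_t=0$. A policy's own random draws are regarded as part of the history. They say nothing about the future of the scenario, so they change no optimal value.

Let $D_t$, $M_t$ and $X_t$ denote cumulative demand, capacity and production. For any sequence $Z$, write $\Delta Z_t=Z_t-Z_{t-1}$ and $\bar Z_t=M_t-Z_t$. Thus $\bar X$ is the cumulative idle capacity. A *policy* is an adapted sequence $X$ for which $X$ and $\bar X$ are nonnegative and nondecreasing. Define

$$
\begin{aligned}
c_t(x)&=\beta_t\mathbf 1[x>0]+\alpha_tx,\qquad f_t(x)=h_t(x-D_t)^+,\\
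g_t(v)&=b_t(v+D_t-M_t)^+-b_t(D_t-M_t)^+.
\end{aligned}
$$

The functions $f_t,g_t$ are convex and nondecreasing, and they vanish at zero. For $0\le x\le\mu_t$,

$$
\max\{\mathbf 1[x>0],\gamma_tx\}\le c_t(x)\le\kappa+\gamma_tx,\qquad c_t(\mu_t)=\gamma_t\mu_t.\tag{2}
$$

The objective in (1) is a nonnegative constant plus $\mathbb E\sum_t[c_t(\Delta X_t)+f_t(X_t)+g_t(\bar X_t)]$. We drop the constant, which only strengthens the guarantee. Write $\mathrm{OPT}$ for the minimum and $\mathrm{OPT}_\delta=\mathrm{OPT}+\delta$.

From an integer level there is always an integer-valued optimal policy. Indeed, replacing $X_t$ by $\lfloor X_t+\chi\rfloor$, with one uniform $\chi\in[0,1)$, preserves feasibility and the expected variable costs, and it creates no setup.

Fix $\epsilon,\delta\in(0,1/2]$. Let $\eta$ be a sufficiently small constant multiple of $\epsilon/\kappa$, with $1/\eta$ an integer, and put $\iota=\eta\delta/T$. We subdivide the unit of product into equal parts so that, in the new units, $\gamma+\sum_th_t\le\iota$ and $\sum_tb_t\le\iota$ in every scenario. There is then a known integer bound $N\ge M_T$ with $\log N=\mathcal O(\log(TC/(\eta\delta)))$. Throughout, $\mathcal O(\cdot)$ hides absolute constants only.

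**3. Relaxed Plans and Auxiliary Policies** Policies are awkward to splice, because the capacity constraints must hold at every joint. We first allow jumps at a suitable cost. We then construct three policies that guide the decomposition.

**3.1 Plans** A *plan* is any adapted sequence with $0\le Z_t\le M_t$. An upward step may be divided into regular production and an emergency quantity $e$, which costs $\psi(e)=\kappa\mathbf 1[e>0]+\kappa\gamma e$. A step of size $a$ therefore costs

$$
\pi_t(a)=\min\{c_t(x)+\psi(e):\ 0\le x\le\mu_t,\ e\ge0,\ x+e\ge a\}.
$$

The function $\pi_t$ is nondecreasing, agrees with $c_t$ on $[0,\mu_t]$, and satisfies $\pi_t(a+e)\le\pi_t(a)+\psi(e)$ for $e\ge0$. For stopping times $\sigma\le\tau$, define

$$
\begin{aligned}
\mathcal C_{\sigma,\tau}(Z)=\sum_{t=\sigma+1}^{\tau}\pi_t(\Delta Z_t)+\sum_{t=\sigma+1}^{T}\Big[&f_t\Big(\max_{\sigma\le s\le t\wedge\tau}Z_s\Big)-f_t(Z_\sigma)\\
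{}+{}&g_t\Big(\max_{\sigma\le s\le t\wedge\tau}\bar Z_s\Big)-g_t(\bar Z_\sigma)\Big].
\end{aligned}\tag{3}
$$

We call the two sums the *production part* and the *inventory part*. The latter includes the holding and backlogging costs after $\tau$ that the plan has already made unavoidable. For a policy starting at zero, $\mathcal C_{0,T}$ is its actual cost.

OBSERVATION 1 *For $\sigma\le\tau\le\tau'$, we have $\mathcal C_{\sigma,\tau'}(Z)\le\mathcal C_{\sigma,\tau}(Z)+\mathcal C_{\tau,\tau'}(Z)$. Equality holds for policies.*

PROPOSITION 3.1 *Given a plan $Z$, define a policy by $X_\sigma=Z_\sigma$ and $\Delta X_t=\min\{\mu_t,(Z_t-X_{t-1})^+\}$. Then $\mathcal C_{\sigma,T}(X)\le\mathcal C_{\sigma,T}(Z)$ in every scenario.*

PROOF. We have $X_t\le\max\{X_{t-1},Z_t\}$ and $\bar X_t\le\max\{\bar X_{t-1},\bar Z_t\}$. This settles the inventory part.

Let $\ell_t=(Z_t-X_t)^+$. Take $(x,e_t)$ attaining $\pi_t(\Delta Z_t)$ and put $e=\ell_{t-1}+e_t$, so that $Z_t-X_{t-1}\le x+e$. We claim that

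$$
c_t(\Delta X_t)+\psi(\ell_t)\le c_t(x)+\psi(e).
$$

If $\ell_t=0$, this follows from $\Delta X_t\le x+e$. Otherwise $\Delta X_t=\mu_t$ and $0<\ell_t\le e-(\mu_t-x)$. The claim then follows from $c_t(\mu_t)-c_t(x)\le\kappa\gamma(\mu_t-x)$, which holds by (2).

The right-hand side of the claim is at most $\pi_t(\Delta Z_t)+\psi(\ell_{t-1})$. Summing over $t$, with $\ell_\sigma=0$, settles the production part. □

For an integer $z\in[0,M_\sigma]$, let $\mathcal H_\sigma(z)$ be the minimum of $\mathbb E_\sigma\mathcal C_{\sigma,T}$ over policies starting at level $z$. By Proposition 3.1, it is also the minimum over plans.

**3.2 Prices and auxiliary policies** A nondecreasing sequence *acquires* unit $u$ when it first reaches level $u$. For a policy $X$, the units acquired by $\bar X$ are called *idle units*. The *prices* of unit $u$ and idle unit $v$ in period $t$ are

$$
p_t(u)=\gamma+\mathbb E_t\sum_{s\ge t}[f_s(u)-f_s(u-1)],\qquad q_t(v)=\mathbb E_t\sum_{s\ge t}[g_s(v)-g_s(v-1)].
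$$

They are nondecreasing in $u$ and $v$, and they are at most $\iota$. Put $P_t(a,b)=\sum_{a<u\le b}p_t(u)$ and $Q_t(a,b)=\sum_{a<v\le b}q_t(v)$, with empty sums equal to zero. For an integer policy, write $P_t^X=P_t(X_{t-1},X_t)$ and $Q_t^X=Q_t(\bar X_{t-1},\bar X_t)$.

A price bounds the expected contribution of its unit to the inventory part. In the other direction, (2) gives, for every integer policy,

$$
\mathbb E\sum_{\sigma<t\le\tau}(P_t^X+Q_t^X)\le\mathbb E\,\mathcal C_{\sigma,\tau}(X).\tag{4}
$$

OBSERVATION 2 *A unit or idle unit acquired later costs no more in expectation. That is, $\mathbb Ep_{\rho'}(u)\le\mathbb Ep_\rho(u)$ and $\mathbb Eq_{\rho'}(v)\le\mathbb Eq_\rho(v)$ for stopping times $\rho\le\rho'$, where prices at time $\infty$ are zero.*

This holds because the later price is the conditional expectation of a sum of fewer nonnegative terms.

We now define three integer policies starting at zero. The *early policy* $U$ and the *late policy* $L$ choose their production in each period so that

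$$
|Q_t^U-\eta P_t^U|\le2\iota,\qquad |P_t^L-\eta Q_t^L|\le2\iota.\tag{5}
$$

As production increases from $0$ to $\mu_t$, each difference crosses zero in steps of at most $2\iota$. So (5) can be met even with $\iota$ in place of $2\iota$.

The *reference policy* $R$ goes through the capacity one unit at a time. It alternates between idle spells and production spells, beginning with an idle spell. A spell ends when the total price of what it has acquired reaches $3/2$. We use only that every completed spell has price in $[1,2]$ and that the last spell has price at most 2. Set

$$
W_t=c_t(\Delta R_t)+\sum_{X\in\{U,L,R\}}(P_t^X+Q_t^X),\qquad W=\sum_tW_t.
$$

LEMMA 3.1 *We have $\mathbb EW=\mathcal O(\mathrm{OPT}_\delta/\eta)$.*

PROOF. Let $X^*$ be an integer optimal policy. For $X\in\{U,L,R\}$, put

$$
O^X=\sum_t\big(P_t^X\mathbf 1[X_t^*>X_t]+Q_t^X\mathbf 1[X_t^*\le X_t]\big).
$$

Everything counted in period $t$ has been acquired by $X^*$ by then. So $\mathbb EO^X\le\mathrm{OPT}$, by Observation 2 and (4). For $U$ and $L$, the required bound now follows from (5), since $O^X\ge\sum_t\min\{P_t^X,Q_t^X\}$.

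For $R$, let $\mathsf P$ and $\mathsf Q$ be the sums of $P_t^R$ and $Q_t^R$ over an interval of periods. Production spells are separated by complete idle spells, and vice versa. Hence $\mathsf P\le2\mathsf Q+2$ and $\mathsf Q\le2\mathsf P+2$.

Let $n^*$ be the number of setups of $X^*$. Every maximal interval on which $X^*>R$ begins with such a setup. The horizon therefore splits into at most $2n^*+1$ intervals on which $\mathbf 1[X_t^*>R_t]$ is constant. For $n^*\ge1$ this gives

$$
\sum_t(P_t^R+Q_t^R)\le3O^R+6n^*.
$$

Over the whole horizon there are at most $\sum_tQ_t^R$ production spells, so this inequality also holds for $n^*=0$. Since $\mathbb En^*\le\mathrm{OPT}$, its left-hand side has expectation at most $9\,\mathrm{OPT}$.

Finally, each period of partial production contains the start or the end of a production spell. Thus (2) gives $\sum_tc_t(\Delta R_t)\le\kappa\sum_tP_t^R+2\kappa\sum_tQ_t^R$. As $\kappa\le1/\eta$, the lemma follows. □

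The next result bounds the loss from abandoning a level $z$ and restarting from the level of $R$.

PROPOSITION 3.2 *(Restart Property) Let $\tau$ be a stopping time, let $z\in[0,M_\tau]$ be an integer known at $\tau$, and let $\bar z=M_\tau-z$. Then*

$$
\mathcal H_\tau(R_\tau)\le\mathcal H_\tau(z)+2\kappa\,\mathbb E_\tau\sum_{t>\tau}W_t\,\mathbf 1[R_{t-1}<z\text{ or }\bar R_{t-1}<\bar z].
$$

PROOF. Let $X$ be optimal from $z$. Suppose first that $z>R_\tau$. Let $\rho$ be the first period with $R_\rho\ge z$, or $T$ if there is none. Consider the nondecreasing plan

$$
Z_t=\min\{R_t,z\}+X_t-z,
$$

which starts at $R_\tau$. Convexity gives

$$
f_t(Z_t)-f_t(R_\tau)\le[f_t(X_t)-f_t(z)]+[f_t(R_{t\wedge\rho})-f_t(R_\tau)].
$$

We have $\bar Z_t\le\bar R_t$ while $R_t<z$, and $\bar Z_t=\bar X_t$ afterwards. So the running maximum of $\bar Z$ is at most $\max\{\bar X_t,\bar R_{t\wedge\rho}\}$. Since $\bar z\le\bar R_\tau$, the $g_t$-term in (3) is at most

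$$
[g_t(\bar X_t)-g_t(\bar z)]+[g_t(\bar R_{t\wedge\rho})-g_t(\bar R_\tau)].
$$

Also, $\Delta Z_t\le\Delta X_t+\Delta R_t\mathbf 1[t\le\rho]$, and $\psi(\Delta R_t)\le2\kappa c_t(\Delta R_t)$ by (2). The expected extra cost is therefore at most $2\kappa\mathbb E_\tau\sum_{\tau<t\le\rho}W_t$, as required.

If $z<R_\tau$, define $\bar Z_t=\min\{\bar R_t,\bar z\}+\bar X_t-\bar z$. The inventory bounds hold with production and idle capacity exchanged, and now $\Delta Z_t\le\Delta X_t$. □

**4. A Decomposition Framework for SCLS with Backlogging** We will restart from $R$ at selected times. This makes the intervening subproblems independent. To keep the restarts cheap, we first identify the units whose early acquisition could save a significant fraction of their price.

**4.1 The corridor and the blocks** For $1\le u,v\le N$, define the nonnegative random variables

$$
\nu(u)=\gamma\mathbf 1[U_T\ge u]+\sum_tW_t\mathbf 1[R_{t-1}=u],\qquad \nu'(v)=\sum_tW_t\mathbf 1[\bar R_{t-1}=v].
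$$

Their total is at most $3W$.

Set $A_0=B_0=0$. In period $t$, put $a=\max\{A_{t-1},U_t,L_t,R_t\}$. Let $A_t$ be an integer $z\in[a,N]$ that maximizes, to within $\iota/N$,

$$
\sum_{a<u\le z}\big(\mathbb E_t\nu(u)-\eta p_t(u)\big).\tag{6}
$$

Define $B_t$ in the same way from $\max\{B_{t-1},\bar U_t,\bar L_t,\bar R_t\}$, $\nu'$ and $q_t$. Let

$$
\Theta=\mathbb E\sum_t[P_t(A_{t-1},A_t)+Q_t(B_{t-1},B_t)].
$$

LEMMA 4.1 *We have $\Theta=\mathcal O(\mathrm{OPT}_\delta/\eta^2)$. Moreover, for every $z\le N$,*

$$
\sum_{A_t<u\le z}\mathbb E_t\nu(u)\le\eta P_t(A_t,z)+\frac\iota N,\qquad
\sum_{B_t<v\le z}\mathbb E_t\nu'(v)\le\eta Q_t(B_t,z)+\frac\iota N,\tag{7}
$$

*and for $A_t<u\le N$,*

$$
\gamma\,\mathbb E_t\mathbf 1[U_T\ge u]\le\eta p_t(u)+\iota/N.\tag{8}
$$

PROOF. The units in $(A_{t-1},a]$ are acquired in period $t$ by one of $U,L,R$. Comparing $A_t$ with $z=a$ in (6) gives $\eta P_t(a,A_t)\le\sum_{a<u\le A_t}\mathbb E_t\nu(u)+\iota$. Each unit occurs in at most one of these sums. The same holds for $B$, so $\Theta\le\mathbb EW+(3\mathbb EW+2T\iota)/\eta$. Now apply Lemma 3.1.

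Comparing $A_t$ and $B_t$ with larger values of $z$ gives (7). Taking $z=A_t+1$ gives (8) for $u=A_t+1$. As $u$ grows, the left side of (8) does not increase and the right side does not decrease. □

The *corridor* is the region between the policies $X^-$ and $X^+$ that start at zero and satisfy

$$
X_t^+=\min\{A_t,X_{t-1}^++\mu_t\},\qquad \bar X_t^-=\min\{B_t,\bar X_{t-1}^-+\mu_t\}.
$$

By induction, $U$, $L$ and $R$ all lie between $X^-$ and $X^+$.

Let $\sigma_0=0$, and let $\sigma_k$ be the first period $t>\sigma_{k-1}$ such that

$$
X_t^->A_{\sigma_{k-1}}\quad\text{and}\quad\bar X_t^+>B_{\sigma_{k-1}},\tag{9}
$$

or $\infty$ if there is none. *Round* $k$ consists of the periods in $(\sigma_{k-1},\sigma_k]$. Let $W^{(k)}$ be the sum of $W_t$ over this round.

Draw $\xi$ uniformly from $\{1,\dots,\eta^{-2}\}$ at time zero. The *cuts* are the times $\sigma_k<T$ with $k\ge1$ and $k\equiv\xi\pmod{\eta^{-2}}$. They divide the horizon into *blocks* $(\tau_j,\tau_{j+1}]$, where $\tau_0=0$. The blocks depend on the scenario, but not on the decisions of the policy we are constructing. Quantities attached to a block that does not occur are zero.

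At a cut $\tau$, let $a$ and $b$ be the minimum and maximum of $U_\tau,L_\tau,R_\tau$, and put

$$
S_\tau=P_\tau(a,b)+Q_\tau(M_\tau-b,M_\tau-a).
$$

Set $S_0=S_T=0$.

LEMMA 4.2 *We have*

$$
\mathbb E\sum_{\text{cuts }\sigma_k}\big(1+S_{\sigma_k}+W^{(k+1)}\big)=\mathcal O(\eta)\,\mathrm{OPT}_\delta.
$$

PROOF. By (9), $R$ produces in every completed round $k$, so $W^{(k)}\ge1$. Also by (9), everything counted in $S_{\sigma_k}$ was acquired by one of $U,L,R$ during round $k$. By Observation 2, its expected price is at most $\mathbb EW^{(k)}$. Each index $k$ is selected with probability $\eta^2$, independently of the rounds. The expected sum is thus at most $3\eta^2\mathbb EW$. □

Let $X^j$ be an integer optimal policy from level $R_{\tau_j}$ at time $\tau_j$. Write $G_j=\mathcal C_{\tau_j,\tau_{j+1}}(X^j)$ for its cost on block $j$.

PROPOSITION 4.1 *We have $\mathbb E\sum_jG_j\le\mathrm{OPT}+\mathcal O(\kappa\eta)\,\mathrm{OPT}_\delta$.*

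PROOF. Let $\tau=\tau_{j+1}$ and $z=X_\tau^j$. By Observation 1,

$$
\mathbb E\mathcal H_{\tau_j}(R_{\tau_j})\ge\mathbb E[G_j+\mathcal H_\tau(z)].
$$

Suppose that $\tau=\sigma_k$ is a cut. A period $t>\tau$ with $R_{t-1}\le A_\tau$ belongs to round $k+1$. If instead $A_\tau<R_{t-1}<z$, then $W_t$ is counted in $\sum_{A_\tau<u\le z}\nu(u)$. The same applies to idle capacity. Proposition 3.2 and (7) therefore give

$$
\mathcal H_\tau(R_\tau)-\mathcal H_\tau(z)\le2\kappa\big[\mathbb E_\tau W^{(k+1)}+\eta P_\tau(A_\tau,z)+\eta Q_\tau(B_\tau,\bar z)+2\iota\big].
$$

The units in $(A_\tau,z]$ and the idle units in $(B_\tau,\bar z]$ were acquired by $X^j$ during block $j$. Their expected price at $\tau$ is at most $\mathbb EG_j$, by Observation 2 and (4). Summing over $j$ and using Lemma 4.2, we obtain

$$
(1-2\kappa\eta)\,\mathbb E\sum_jG_j\le\mathrm{OPT}+\mathcal O(\kappa\eta)\,\mathrm{OPT}_\delta.\qquad\square
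$$

**4.2 Number of decisions in a block** A block may contain many setups. We show that a simple rule can generate all but a few of them.

Assign period $t$ to *class* $\lfloor\log_{1+\eta}(\gamma_t/\gamma)\rfloor$. There are $J=\mathcal O(\eta^{-2})$ classes. A *mode* is a set of classes. Under a given mode, the *default step* is $\mu_t$ if the class of $t$ belongs to the mode, and zero otherwise.

Put $\theta=\eta^3$ and $\theta'=\theta/(2J\phi)$, where the integer $\phi=\mathcal O(\eta^{-2}\log N)$ is fixed in Appendix A. We consider plans that begin a block with the empty mode. In each period they either take the default step or make a *move*. A move selects any level in $\theta'\mathbb Z\cap[0,M_t]$ and any new mode. Set

$$
m_1=\phi\,(2J+2/\theta'+1),\qquad m_0=3m_1/\eta,\qquad m=m_0+m_1+1.
$$

Then $m\le\eta^{-\mathcal O(1)}\log^2N$. A plan on a block $(\tau,\tau']$ is *simple* if it starts at $R_\tau$, makes at most $m$ moves, and, when $\tau'$ is a cut, is set to $R_{\tau'}$ in that period.

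Define $\omega_j=X_{\tau_{j+1}}^+-X_{\tau_j}^-$. By (9), $\omega_j\le A_{\tau_{j+1}}-A_{\tau_{j-1}}$, where $A_{\tau_{-1}}=0$. Since every unit has price at least $\gamma$,

$$
\mathbb E\sum_j\gamma\omega_j\le2\gamma\,\mathbb EA_T\le2\Theta.\tag{10}
$$

The following lemma says that a policy inside the corridor can be tracked with few moves. Its proof is in Appendix A.

LEMMA 4.3 *Let $Y$ be an integer policy on a block $(\tau,\tau']$, with $X^-\le Y\le X^+$ on $[\tau,\tau']$, and let $\omega=X_{\tau'}^+-X_\tau^-$. There is a plan $\tilde Z$ with values in $\theta'\mathbb Z$ and at most $m_1$ moves such that, for $\tau\le s\le\tau'$,*

$$
(1-2\theta)Y_s+2\theta X_s^-\le\tilde Z_s\le(1-2\theta)Y_s+2\theta X_s^+,\tag{11}
$$

$$
\sum_{s<t\le\tau'}\pi_t(\Delta\tilde Z_t)\le(1+\eta)\sum_{s<t\le\tau'}\gamma_t\Delta Y_t+2\kappa m_1+\mathcal O(\kappa\theta\gamma\omega).\tag{12}
$$

THEOREM 4.1 *Under (A1) and (A2), there are simple plans $Z^j$ on the blocks such that*

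$$
\mathbb E\sum_j\mathcal C_{\tau_j,\tau_{j+1}}(Z^j)\le\mathrm{OPT}+\mathcal O(\kappa\eta)\,\mathrm{OPT}_\delta.
$$

PROOF. Fix a block $(\tau,\tau']$, and write $X,G,\omega$ for $X^j,G_j,\omega_j$. Put

$$
\Xi=S_\tau+S_{\tau'}+\sum_{\tau<t\le\tau'}\big(P_t^L\mathbf 1[X_t<L_t]+Q_t^U\mathbf 1[X_t>U_t]\big).
$$

If $X_t>U_t$, each unit that $U$ acquires in period $t$ has either been acquired by $X$ in the block by then, or lies in $(U_\tau,R_\tau]$ and is counted in $S_\tau$. The same holds for the idle units of $L$ when $X_t<L_t$. Hence (4), (5) and Observation 2 give

$$
\mathbb E\,\Xi\le\mathbb E[\eta G+2S_\tau+S_{\tau'}+4\iota(\tau'-\tau)].\tag{13}
$$

For $\tau\le t\le\tau'$, every unit in $(X_t,L_t]$ has been counted in $\Xi$ by period $t$. Indeed, either it lies in $(R_\tau,L_\tau]$, or $L$ acquired it in the block while $X$ was below $L$. The same is true of the idle units in $(\bar X_t,\bar U_t]$. In particular,

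$$
\gamma(L_t-X_t)^+\le\Xi.\tag{14}
$$

Step 1: Move $X$ into the corridor. The policy $X'=\max\{X,L\}$ satisfies $\Delta X_t'\le\Delta X_t+\Delta L_t\mathbf 1[X_t<L_t]$. Call a unit that $X'$ acquires in period $t$ *dropped* if it exceeds $A_t$. Let $e_t$ count the other units it acquires in that period. Define

$$
Y_\tau=X_\tau',\qquad Y_t=\max\big\{Y_{t-1}+e_t,\ \min\{X_t',U_t\}\big\}.
$$

By induction, $\min\{X',U\}\le Y\le\min\{X',A\}$ and $0\le\Delta Y_t\le\mu_t$. Since $Y_\tau\le X_\tau^+$, it follows that $X^-\le Y\le X^+$.

Also by induction, $Y_t-Y_\tau$ is at most the number of units in $(X_\tau',X_t']$ that are either not dropped or at most $U_t$. Let $k$ be the number of dropped units that are at most $U_T$. Then the nonnegative amounts $\Delta Y_t-e_t$ sum to at most $k$. Consequently, for every $s$,

$$
\sum_{s<t\le\tau'}\gamma_t\Delta Y_t\le\sum_{s<t\le\tau'}c_t(\Delta X_t)+\kappa\Xi+\kappa\gamma k.\tag{15}
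$$

Since $L\le A$, a unit dropped in period $t$ is acquired by $X$ itself in that period. So (8) and (4) give

$$
\mathbb E\,\gamma k\le\mathbb E[\eta G+\iota(\tau'-\tau)].\tag{16}
$$

Step 2: Define the simple plan. Apply Lemma 4.3 to $Y$. Let $s$ be the period of the $m_0$-th setup of $X$ in the block, or $\tau'$ if there is none. Let $Z^\circ$ equal $X$ through period $s$ and $\tilde Z$ afterwards. Obtain $Z$ from $Z^\circ$ by setting $Z_{\tau'}=R_{\tau'}$ if $\tau'$ is a cut.

Through period $s$, the plan uses the empty mode and one move per setup. One further move adopts the level and mode of $\tilde Z$. Thus $Z$ is simple.

Step 3: Bound the inventory part. Put $a_t=\max\{X_t,L_t\}$. Since $Y\le a$ and $X^+\le A$, (11) shows that the running maximum of $Z^\circ$ is at most

$$
\hat a_t=(1-2\theta)a_t+2\theta\max\{a_t,A_t\}.
$$

For every convex nondecreasing function $f$,

$$
f(\hat a_t)\le f(a_t)+2\theta[f(A_t)-f(R_\tau)].
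$$

The same bounds hold for $\bar Z^\circ$, with $\max\{\bar X_t,\bar U_t\}$ and $B_t$ in place of $a_t$ and $A_t$.

The units between $X_t$ and $a_t$ are counted in $\Xi$. The last step to $R_{\tau'}$ needs only units in $(L_{\tau'},R_{\tau'}]$, which are counted in $S_{\tau'}$. The same holds for idle units. The expected inventory part of $Z$ therefore exceeds that of $X$ by at most $\mathbb E\,\Xi+2\theta\Theta_j$, where

$$
\Theta_j=\mathbb E\Big[P_\tau(R_\tau,A_\tau)+Q_\tau(\bar R_\tau,B_\tau)+\sum_{\tau<t\le\tau'}\big(P_t(A_{t-1},A_t)+Q_t(B_{t-1},B_t)\big)\Big].
$$

By (9), the intervals $(R_\tau,A_\tau]$ at different cuts are disjoint, and so are the intervals $(\bar R_\tau,B_\tau]$. Observation 2 then gives $\sum_j\Theta_j\le2\Theta$.

Step 4: Bound the production part. It is at most

$$
\begin{aligned}
\sum_{\tau<t\le s}c_t(\Delta X_t)&+\mathbf 1[s<\tau']\Big(\psi\big((\tilde Z_s-X_s)^+\big)+\sum_{s<t\le\tau'}\pi_t(\Delta\tilde Z_t)\Big)\\
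&+\mathbf 1[\tau'<T]\,\psi\big((R_{\tau'}-Z_{\tau'}^\circ)^+\big).
\end{aligned}
$$

We have $|\tilde Z-Y|\le2\theta\omega$ and $\min\{L,U\}\le Y\le\max\{X,L\}$. By (14) and the definition of $S_{\tau'}$, each argument of $\psi$ that occurs is thus at most $2\Xi/\gamma+2\theta\omega$.

If $s<\tau'$, then $G\ge m_0$. The fixed charges $\kappa+2\kappa m_1$ are then at most $\kappa\eta G$. Using (12) and (15), the production part of $Z$ exceeds that of $X$ by at most

$$
\mathcal O(\kappa)\big(\eta G+\Xi+\gamma k+\theta\gamma\omega+\mathbf 1[\tau'<T]\big).
$$

Step 5: Sum over the blocks. By (10), (13), (16) and Lemma 4.2, the expected total cost exceeds $\mathbb E\sum_jG_j$ by at most

$$
\mathcal O(\kappa)\Big(\eta\,\mathbb E\sum_jG_j+\theta\Theta+\eta\,\mathrm{OPT}_\delta\Big).
$$

Lemma 4.1 and Proposition 4.1 complete the proof. □

**5. An Approximation Scheme for SCLS with Backlogging** It remains to find nearly optimal simple plans. We reduce this task to $m$ nested optimal stopping problems.

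An *estimate* of a random variable $V$ is an adapted sequence $\hat{\mathbb E}_tV$ with $|\hat{\mathbb E}_tV-\mathbb E_tV|\le\zeta$. We require it to lie in any known interval containing the values of $V$. Choose $\Lambda$, polynomial in $\kappa,T,N$, that exceeds by at least one all prices, the variables $\nu,\nu'$, and the cost of every plan.

The next lemma uses the martingale duality of Rogers [16] and Haugh and Kogan [10]. Chen and Goldberg [4] showed that a nearly optimal dual solution needs only a few nested expectations. We give a short multiplicative version of that idea.

LEMMA 5.1 *Let $0<\lambda<1$ and $\zeta\le\lambda\iota$. Let $F_t\in[\iota,\Lambda]$ be adapted, for $s<t\le T$. From $\mathcal O(\lambda^{-1}\log(2\Lambda/\iota))$ successive estimates, one obtains a stopping time $\rho\in(s,T]$ such that*

$$
\mathbb E_sF_\rho\le(1+\lambda)^3\,\mathbb E_sF_\sigma
$$

*for every stopping time $\sigma\in(s,T]$.*

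PROOF. Start with $V^0=\iota$. In iteration $k=0,1,\dots$, mark each period $t$ with $\hat{\mathbb E}_tV^k\ge F_t$. Set $V^{k+1}=V^k$ on scenarios that contain a period marked so far, and $V^{k+1}=(1+\lambda)V^k$ on the others. Finish with the first iteration $k$ for which $\iota(1+\lambda)^k\ge2\Lambda$, and call its variable $V$.

Every scenario now contains a mark, because $\mathbb E_TV=V$. Let $\rho$ be the earliest marked period. Whether $t$ is marked in a given iteration is known in period $t$, so $\rho$ is a stopping time. Since the variables $V^k$ increase with $k$,

$$
F_\rho\le\mathbb E_\rho V+\zeta\le(1+\lambda)\mathbb E_\rho V.
$$

We claim that $\mathbb E_tV\le(1+\lambda)^2F_t$ for every $t$. If $t$ is never marked, then $\mathbb E_tV\le F_t+\zeta$. If it is first marked in iteration $k$, then $V=V^k$ on all continuations of the history. For $k=0$ this gives $V=\iota\le F_t$. For $k\ge1$ it gives

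$$
\mathbb E_tV\le(1+\lambda)\mathbb E_tV^{k-1}\le(1+\lambda)(F_t+\zeta).
$$

This proves the claim. Hence $\mathbb E_sF_\rho\le(1+\lambda)\mathbb E_sV\le(1+\lambda)^3\mathbb E_sF_\sigma$. □

We organize estimates in *layers*. Each variable estimated in a layer must be computable from the scenario and from the estimates of earlier layers along that scenario.

PROPOSITION 5.1 *Suppose that $R$ and the blocks are available, and let $\zeta\le\eta\iota/m$. With $\mathcal O(m^2\eta^{-1}\log(2\Lambda/\iota))$ further layers, one obtains a simple plan on each block that minimizes the expectation of $\Phi=\iota+\mathcal C_{\tau,\tau'}$ over simple plans to within a factor $e^{5\eta}$. Each layer contains at most $(TN2^J/\theta')^{\mathcal O(m)}$ variables.*

PROOF. Put $\lambda=\eta/m$. A *record* specifies the start of a block and its first $k\le m$ moves. Each move is given by its period, level and mode. The number of records obeys the stated bound.

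By downward induction on $k$, we construct a continuation of every record. Given the history at the record's last move, or at $\tau$ if $k=0$, its expected value of $\Phi$ will be within a factor $(1+\lambda)^{5(m-k)}$ of the best continuation. There is no choice to make if $k=m$ or if the block has ended.

Otherwise, consider a later period $t$ of the block. One option is to make no further move in the block. Unless $t$ is a cut, the other options are to make a move now and follow the continuation already constructed for the extended record. Estimate the resulting $\Phi$ for each option, and let $F_t$ be the smallest estimate. Set $F_t=F_{\tau'}$ for $t>\tau'$. Apply Lemma 5.1, and take the minimizing option at time $\rho\wedge\tau'$.

The best continuation also takes its next decision at a stopping time. Compared with it, we lose the inductive factor, a factor $(1+\lambda)^3$ from Lemma 5.1, and two factors $1+\lambda$ from passing to estimates and back. This proves the induction step. Records of the same length are treated in the same layers, which gives the number of layers. □

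We produce the estimates by recursive sampling, as in Kearns et al. [12]. Here the recursion is over layers, rather than over periods.

LEMMA 5.2 *Consider $d$ layers, each with at most $n_v$ polynomial-time computable variables taking values in $[0,4\Lambda]$. Under (A3), there are estimates of accuracy $\zeta$ that can be reproduced online, with probability at least $1-\delta/\Lambda$, in $(2n_vTd\Lambda/(\zeta\delta))^{\mathcal O(d)}$ steps.*

PROOF. To estimate layer $r$ in period $t$, draw $n_s$ continuations of the current node. Along each one, retain the estimates of earlier layers already made through period $t$. Compute those for later periods recursively, with fresh draws. Evaluate the variables of layer $r$ and average them over the continuations.

Consider an idealized version of this procedure. It replaces an average by the exact conditional expectation whenever the two differ by more than $\zeta$. Its outputs are estimates as defined above.

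In the idealized version, each continuation has the conditional distribution of the actual future of the scenario and of the earlier layers. By Hoeffding's inequality, an average is replaced with probability at most $2\exp(-n_s\zeta^2/(8\Lambda^2))$. At most $n_v(2n_sTd)^d$ averages are formed. Take $n_s$ to be a sufficiently large fixed power of $2n_vTd\Lambda/(\zeta\delta)$. With probability at least $1-\delta/\Lambda$, no replacement occurs, and the two versions then coincide. □

THEOREM 5.1 *Under (A1)–(A3), for all $\epsilon,\delta\in(0,1/2]$, SCLS with backlogging has a feasible randomized policy with expected cost at most $(1+\epsilon)\mathrm{OPT}+\delta$ that can be executed over all $T$ periods in*

$$
\exp\big((\kappa/\epsilon)^{\mathcal O(1)}\log^8(TC/\delta)\big)
$$

*steps. This bound does not depend on the size or shape of the scenario tree.*

PROOF. Draw $\xi$ at the outset. After each period's node is revealed, perform the following steps.

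Step 1: Estimate all prices, and update $U,L,R$. This is the first layer.

Step 2: Estimate $\nu$ and $\nu'$, using estimated prices in their definitions. Update $A$, $B$ and the corridor, and determine whether the period is a cut. This is the second layer.

Step 3: Compute the layers of Proposition 5.1 and obtain the current level $Z_t$ of the simple plan.

Step 4: Produce $\min\{\mu_t,(Z_t-X_{t-1})^+\}$, where $X_{t-1}$ is the actual cumulative production.

Take $\zeta=\min\{\eta\iota/m,\ \iota/(10N^2)\}$. We first check that these estimates suffice for Sections 3 and 4.

- Choosing the production that minimizes each estimated difference in (5) leaves a true difference of at most $\iota+2N\zeta\le2\iota$.
- Ending a spell of $R$ when its estimated price reaches $3/2$ leaves its true price in $[1,2]$. An unfinished spell has true price at most 2.
- The three policies acquire at most $3N$ units and idle units in total. So the estimated objective (6) has error at most $5N\zeta$, and its maximizer is within $\iota/N$ of optimal. The same holds for $B$.

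Theorem 4.1 therefore applies. Consecutive simple plans agree at the cuts, so together they form one plan. Observation 1 and Propositions 3.1 and 5.1 bound the expected cost of Step 4 by

$$
e^{5\eta}\big(\mathrm{OPT}+\mathcal O(\kappa\eta)\,\mathrm{OPT}_\delta+T\iota\big).
$$

Failure of the sampling in Lemma 5.2 adds at most $\delta$, and Step 4 is feasible even then. By the choice of $\eta$, the total is at most $(1+\epsilon)\mathrm{OPT}+3\delta$. Replacing $\delta$ by $\delta/3$ gives the guarantee.

For the running time, write $\mathcal L=\log(TC/\delta)$. Up to factors $(\kappa/\epsilon)^{\mathcal O(1)}$, we have $m\le\mathcal L^2$, $d\le\mathcal L^5$ and $\log n_v\le\mathcal L^3$. Lemma 5.2 gives the stated bound. □

COROLLARY 5.1 *Under (A1) and (A3), suppose that the capacity and the unit production cost are constant and that every setup costs 1. Then expected cost at most $(1+\epsilon)\mathrm{OPT}+\delta$ can be achieved in $\exp(\epsilon^{-\mathcal O(1)}\log^8(TC/\delta))$ steps. The same holds if history-dependent breakdowns reduce the capacity to zero in some periods.*

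REMARK 5.1 *If every non-leaf node has at least two children, then $T\le\log_2(n+1)$. For fixed $C,\kappa,\epsilon,\delta$, the running time is $\exp(\mathcal O((\log\log n)^8))$, compared with $\mathcal O(n^4)$ for the exact algorithm of [7].*

REMARK 5.2 *The proofs do not require $f_t$ and $g_t$ to be known in period $t$. They only evaluate these functions on complete scenarios. A fixed lead time is therefore covered as well: assign to period $t$ the inventory cost of the period in which its production arrives.*

REMARK 5.3 *The dependence on $C$ cannot be polylogarithmic. Take $T=2$, $\mu_1=\beta_1=1$, $\mu_2=0$, $b_2=C$, and all other costs zero. Let $d_1=0$, and let $d_2\in\{0,1\}$ equal one with probability either $0$ or $C^{-1/2}$. For $\epsilon=\delta=1/4$, the policy must set up with probability at most $1/4$ in the first case and $1-\mathcal O(C^{-1/2})$ in the second. Distinguishing the cases takes $\Omega(\sqrt C)$ simulator calls.*

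**6. Conclusions** When production costs vary within a bounded ratio, SCLS with backlogging can be approximated to any fixed accuracy from a simulator, in time quasi-polynomial in the horizon and the magnitude of the data. The reason is structural. There are restart times, independent of the decisions, at which the past can be forgotten at small cost. Between them, polylogarithmically many decisions suffice.

The constants are large, and the scheme is not practical as it stands. We have not obtained polynomial running time. Logarithms enter both through the changes in the corridor's width and through the stopping procedure. We have also not removed (A2). Without it, the cost of recovering lost production can vary arbitrarily across periods, and the restart argument no longer applies.

**References**

[1] G. R. Bitran and H. H. Yanasse. Computational complexity of the capacitated lot size problem. *Management Science*, 28:1174–1186, 1982.

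[2] S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

[3] Y. Chen. *Efficient algorithms for high-dimensional data-driven sequential decision-making*. PhD thesis, Cornell University, 2021.

[4] Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

[5] M. Florian and M. Klein. Deterministic production planning with concave costs and capacity constraints. *Management Science*, 18:12–20, 1971.

[6] G. Gallego and A. Scheller-Wolf. Capacitated inventory problems with fixed order costs: Some optimal policy structure. *European Journal of Operational Research*, 126:603–613, 2000.

[7] Y. Guan. Algorithms for stochastic lot-sizing problems with backlogging. Preprint, Optimization Online, 2008.

[8] Y. Guan and A. J. Miller. Polynomial-time algorithms for stochastic uncapacitated lot-sizing problems. *Operations Research*, 56:1172–1183, 2008.

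[9] N. Halman, J. B. Orlin, and D. Simchi-Levi. Approximating the nonlinear newsvendor and single-item stochastic lot-sizing problems when data is given by an oracle. *Operations Research*, 60:429–446, 2012.

[10] M. B. Haugh and L. Kogan. Pricing American options: A duality approach. *Operations Research*, 52:258–270, 2004.

[11] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32:130–136, 1985.

[12] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208, 2002.

[13] R. Levi, M. Pál, R. O. Roundy, and D. B. Shmoys. Approximation algorithms for stochastic inventory control models. *Mathematics of Operations Research*, 32:284–302, 2007.

[14] R. Levi, R. O. Roundy, D. B. Shmoys, and V. A. Truong. Approximation algorithms for capacitated stochastic inventory control models. *Operations Research*, 56:1184–1199, 2008.

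[15] R. Levi and C. Shi. Approximation algorithms for the stochastic lot-sizing problem with order lead times. *Operations Research*, 61:593–602, 2013.

[16] L. C. G. Rogers. Monte Carlo valuation of American options. *Mathematical Finance*, 12:271–286, 2002.

[17] H. Scarf. The optimality of $(s,S)$ policies in the dynamic inventory problem. In *Mathematical Methods in the Social Sciences*. Stanford University Press, 1960.

[18] A. Shapiro. On complexity of multistage stochastic programs. *Operations Research Letters*, 34:1–8, 2006.

[19] C. Shi, H. Zhang, X. Chao, and R. Levi. Approximation algorithms for capacitated stochastic inventory systems with setup costs. *Naval Research Logistics*, 61:304–319, 2014.

[20] C. Swamy and D. B. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM Journal on Computing*, 41:975–1004, 2012.

[21] C. P. M. van Hoesel and A. P. M. Wagelmans. Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, 26:339–357, 2001.

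[22] H. M. Wagner and T. M. Whitin. Dynamic version of the economic lot size model. *Management Science*, 5:89–96, 1958.

**Appendix A. Proof of Lemma 4.3.** Divide the block into *phases*. Consider a phase that begins after period $t_0$, and let $w=X_{t_0}^+-X_{t_0}^-$. It closes in the first period by which both of the following have happened:

(i) one of $X^+,X^-$ has grown by more than $w/2$;

(ii) one of $\bar X^+,\bar X^-$ has grown by more than $w/2$.

The last phase may be cut short by $\tau'$. Before the closing period, at least one of (i) and (ii) fails throughout. Over those periods the corridor therefore has width at least $w/2$. Moreover, any policy in the corridor has either total production at most $3w/2$, or total idle capacity at most $3w/2$.

*Number of phases.* Fix an integer $a$, and consider the completed phases that begin with $X^-\le a\le X^+$. By (i), each of them does one of two things. It either increases the integer $X^+-a$ by more than half its value, or decreases the integer $a-X^-$ by more than half its value. Both quantities are monotone in time and at most $N$. So there are $\mathcal O(\log N)$ such phases. By (ii), the same bound holds for phases that begin with $\bar X^+\le a\le\bar X^-$.

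Now suppose that $\sigma_k\le t_0<\sigma_{k+1}$. By (9), either $X_{t_0}^-\le A_{\sigma_k}$ or $\bar X_{t_0}^+\le B_{\sigma_k}$. Consider the first case.

- If $X_{t_0}^+\ge A_{\sigma_k}$, then $[X_{t_0}^-,X_{t_0}^+]$ contains $A_{\sigma_k}$.
- Otherwise $X^+$ has stayed below $A$ since $\sigma_k$, and so it has used full capacity. Then $[\bar X_{t_0}^+,\bar X_{t_0}^-]$ contains $\bar X_{\sigma_k}^+$.

The second case is symmetric. Four fixed levels thus account for all these phases, and there are $\mathcal O(\log N)$ of them. A block has at most $\eta^{-2}$ rounds. It therefore has at most $\phi=\mathcal O(\eta^{-2}\log N)$ phases, which fixes $\phi$.

*Construction.* Define the policy

$$
\tilde Y=(1-2\theta)Y+\theta X^++\theta X^-.
$$

Each phase starts with $\tilde Z=\tilde Y$. For each class $i$, let $e_i$ be the production of $\tilde Z$ minus that of $\tilde Y$, summed over the class-$i$ periods of the phase so far.

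In a non-closing period of class $i$, take the default step if it keeps $e_i$ in $[-\theta'w,\theta'w]$. Otherwise make a move. Produce the amount that puts $e_i$ at the bound that would have been violated, and reverse the membership of $i$ in the mode. This amount lies between the default step and $\Delta\tilde Y_t$, so it belongs to $[0,\mu_t]$. In a closing period, make a move to $\tilde Y_t$.

All levels lie in $\theta'\mathbb Z$, since $\theta/\theta'$ and $1/\theta$ are integers. In non-closing periods,

$$
|\tilde Z_t-\tilde Y_t|\le J\theta'w\le\theta w/2\le\theta(X_t^+-X_t^-).
$$

In closing periods the difference is zero. This proves (11).

*Number of moves.* When class $i$ enters the mode, $e_i=-\theta'w$. For it to leave again in the same phase, $\tilde Y$ must leave more than $2\theta'w$ capacity idle in that class. Likewise, after it leaves, $\tilde Y$ must produce more than $2\theta'w$ in that class for it to return.

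One of the two totals, production or idle capacity, is at most $3w/2$ over the non-closing periods. Entries and exits alternate, so the phase has at most $2J+2/\theta'$ reversals. This also holds for $w=0$, when one of the totals is zero. With the closing moves, the block has at most $m_1$ moves.

*Cost.* By (2), a default step costs $\gamma_t\Delta\tilde Z_t$, and a reversal costs at most $\kappa+\gamma_t\Delta\tilde Z_t$. A closing step is at most $\Delta\tilde Y_t+J\theta'w$, so it costs at most $2\kappa+\gamma_t\Delta\tilde Y_t+\kappa\gamma J\theta'w$.

Over any interval of non-closing periods in one phase, the production of $\tilde Z$ in each class exceeds that of $\tilde Y$ by at most $2\theta'w$. Within a class, $\gamma_t$ varies by a factor of at most $1+\eta$. Since $w\le\omega$,

$$
\sum_{s<t\le\tau'}\pi_t(\Delta\tilde Z_t)\le(1+\eta)\sum_{s<t\le\tau'}\gamma_t\Delta\tilde Y_t+2\kappa m_1+3\kappa\gamma\,\phi J\theta'\omega.
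$$

Here $\phi J\theta'=\theta/2$. Each of $X^+$ and $X^-$ produces at most $\omega$ in the block, so

$$
\sum_{s<t\le\tau'}\gamma_t\Delta\tilde Y_t\le\sum_{s<t\le\tau'}\gamma_t\Delta Y_t+2\kappa\gamma\theta\omega.
$$

Together these inequalities give (12). □
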